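# Inverse Optimality of Safety Filters from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract—**An $L_gh$ safety filter that satisfies a barrier inequality for an auxiliary system becomes, once its gain is at least doubled, the maximizer in an infinite-horizon game against the disturbance. This is Krstic's inverse optimality theorem for systems affine in the control and in a deterministic disturbance. Must its proof manipulate the infinite-horizon functional? Must it import lemmas on Legendre–Fenchel transforms? We give a self-contained proof that consists of one area computation and one differentiation. The accumulated payoff cannot decrease under the optimal filter and cannot increase under the worst-case disturbance, and the theorem follows. As in the original, the two optimal strategies are taken to be admissible, and the trajectories along which the cost is evaluated are taken to exist.

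## I. Introduction

### A. Inverse optimal safety: a brief history

A safety filter modifies a nominal control so that a control barrier function (CBF) does not decay too quickly. The standard filter, obtained from a quadratic program [1], makes the smallest such modification at each state. To obtain optimality over time, one can proceed inversely: choose the feedback first, then construct a meaningful cost that it optimizes. For nonlinear stabilization, this approach was developed by Freeman and Kokotović [4] and by Sepulchre, Janković, and Kokotović [11]. Krstic and Li [7] extended it to disturbances of unknown bound by means of a zero-sum game.

Krstic [6] carried the construction over to safety. His main result, [6, Theorem 4], is the subject of this paper. Lyu, Hong, Xie, and Krstic [10] use it to study gain margins and refer to the calculation in [6] for optimality. Lu et al. [8] give an adaptive version for constraints of high relative degree, whose proof is not included in the comparison below.

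### B. The existing proofs

The proof in [6], like its model in [7], substitutes the state weight into the cost and rewrites the result under an infimum and a limit. It then isolates a function $\Pi(d,d^*)$ of the disturbance and transforms it once more. Finally, it finds the minimum of $\Pi$ from the vector Young inequality and its equality case. That inequality and two identities for the Legendre–Fenchel transform are quoted without proof.

The shortest version of the argument known to us is that of Lu, Lyu, and Yu [9, Theorem 1(i)], for a stabilization counterpart of the theorem. It compresses the algebra but still imports Young's inequality and its equality case. Both proofs also move the optimization over the disturbance past a term that depends on the disturbance through the state. Their conclusions are unaffected, but Section IV shows that this step is not an identity.

**Table I. Ingredients of the proofs**

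| | [6, Thm. 4] | [9, Thm. 1(i)] | This paper |
|---|---|---|---|
| Object rewritten | infinite-horizon cost | infinite-horizon cost | one time derivative |
| Imported lemmas | two transform identities; vector Young inequality with equality case | vector Young inequality with equality case | none |
| Cost split into separate improper integrals | yes | yes | no |
| Optimization over the disturbance moved past the control term | yes | yes | no |

### C. Preview of the proof: a scalar example

Take the nominal control to be zero and let

$$
\dot x=u+d,\qquad h(x)=-x,\qquad k(x)=1+\max\{0,x\}. \tag{1}
$$

The control tries to increase, and the disturbance to decrease, the payoff

$$
W(t)=-4x(t)+\int_0^t\Big(-4\max\{0,x\}-\frac{u^2}{k}+d^2\Big)\,\mathrm d\tau . \tag{2}
$$

Differentiation gives

$$
\dot W=(d-2)^2-\frac{(u+2k)^2}{k}. \tag{3}
$$

Under $u=-2k(x)$, no disturbance can bring $W$ below $W(0)$. Under $d=2$, no control can bring $W$ above $W(0)$. Hence $u=-2k(x)$ is optimal. The general proof is the same, once the square $(d-2)^2$ is replaced by two terms whose signs are equally evident.

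### D. Contribution and organization

We prove [6, Theorem 4] for all the systems, weights, and parameters that it allows, together with its value function. The contribution is the reduction of the proof to identity (13), which replaces both the rewriting of the functional and the analysis of $\Pi$.

The ideas behind the identity are classical, and the proof remains a verification argument in the sense of Isaacs [5]. Reading optimality from a monotone payoff is the deterministic form of the martingale optimality principle [3]. For quadratic penalties, (13) is the completion of squares familiar from $H_\infty$ control [2]. The area computation comes from the usual geometric proof of Young's inequality [13]; see [12] for other short proofs. The first two terms of (13) express the deficit in that inequality explicitly, so it need not be invoked.

Section II sets up the game, and Section III contains the theorem and its entire proof. Section IV, which the proof does not use, examines the interchange mentioned above.

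*Notation.* We write $|\cdot|$ for the Euclidean norm and $L_gh=\frac{\partial h}{\partial x}g$. Class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. Class $\mathcal K_h$ consists of the continuous, strictly increasing functions on the range of $h$ that vanish at zero.

## II. The Game Between the Filter and the Disturbance

Let $f,g_1,g_2$ be locally Lipschitz and let $u_0(x,t)$ be a nominal control. Writing $v=u-u_0$ for the filter's modification, the system is

$$
\dot x=f(x)+g_1(x)d+g_2(x)(u_0+v),\qquad x(0)=x_0, \tag{4}
$$

with $x\in\mathbb R^n$, $d\in\mathbb R^{m_1}$, and $v\in\mathbb R^{m_2}$. The safe set is $\{h\ge0\}$, where $h$ is differentiable and takes both signs.

Fix constants $\beta,\lambda>0$, a symmetric matrix $R_2(x,u_0)>0$, and a function $\gamma$ with $\gamma,\gamma'\in\mathcal K_\infty$. The Legendre–Fenchel transform of $\gamma$ is defined by

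$$
\ell\gamma(r)=\int_0^r(\gamma')^{-1}(\rho)\,\mathrm d\rho . \tag{5}
$$

For a state weight $l(x,u_0)$, the payoff accumulated by time $t$ is

$$
W(t)=2\beta h(x(t))+\int_0^t\Big[l-v^{\mathsf T}R_2v+\beta\lambda\,\gamma\Big(\frac{|d|}{\lambda}\Big)\Big]\,\mathrm d\tau . \tag{6}
$$

The two players choose feedback laws $v\in\mathcal U$ and $d\in\mathcal D$.

**Definition 1.** A *play* of $(v,d)$ is a solution of (4) on $[0,\infty)$ along which the inputs are measurable, $h(x(t))$ is locally absolutely continuous, and the integrand in (6) is locally integrable.

The filter seeks to maximize

$$
J(v)=\inf_{d\in\mathcal D}\ \lim_{t\to\infty}W(t), \tag{7}
$$

where the infimum runs over all plays of the pairs $(v,d)$. Infinite limits are allowed. If the limit fails to exist, it may be read as either $\liminf$ or $\limsup$, since the proof covers both.

We abbreviate

$$
\begin{gathered}
a=L_{f+g_2u_0}h,\qquad p=L_{g_1}h,\qquad q=L_{g_2}h,\\
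\mu=qR_2^{-1}q^{\mathsf T},\qquad r=2|p|,\qquad s^*=(\gamma')^{-1}(r).
\end{gathered} \tag{8}
$$

The optimal filter and the worst-case disturbance of [6] are

$$
v^*=\beta R_2^{-1}q^{\mathsf T},\qquad d^*=-\lambda s^*\frac{p^{\mathsf T}}{|p|}, \tag{9}
$$

with $d^*=0$ where $p=0$.

**Assumption 1.** We have $v^*\in\mathcal U$ and $d^*\in\mathcal D$, and $(v,d^*)$ has a play for each $v\in\mathcal U$.

This only records what is presupposed in [6]. That paper sets existence and regularity aside in its Section IV, and its proof evaluates the cost along the trajectory generated by an arbitrary control and $d^*$.

## III. Inverse Optimality from a Monotone Payoff

The hypothesis (10) below is the barrier inequality $\dot h\ge-\alpha(h)$ for the auxiliary system of [6]. That system is (4) with $d=-\ell\gamma(r)p^{\mathsf T}/|p|^2$, controlled by the unscaled filter $v=R_2^{-1}q^{\mathsf T}$.

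**Theorem 1** (Krstic [6, Theorem 4]). *In the setting of Section II, suppose that, for some $\alpha\in\mathcal K_h$ and all $x$ and $t$,*

$$
a-\ell\gamma(r)+\mu\ge-\alpha(h). \tag{10}
$$

*Let $\beta\ge2$, $\lambda\in(0,2]$, and*

$$
l=-2\beta\big[a-\ell\gamma(r)+\mu\big]-\beta(2-\lambda)\,\ell\gamma(r)-\beta(\beta-2)\mu . \tag{11}
$$

*Then $l\le2\beta\alpha(h)$. Under Assumption 1, the control law*

$$
u=u_0+v^*=u_0+\beta R_2^{-1}(L_{g_2}h)^{\mathsf T}
$$

*maximizes (7) over $\mathcal U$, and the maximum is $2\beta h(x_0)$.*

**Proof.** The last two terms of (11) are nonpositive, so (10) gives $l\le2\beta\alpha(h)$.

The region $\{(\sigma,\rho):\sigma\ge0,\ \gamma'(\sigma)\le\rho\le r\}$ has area (5) when sliced horizontally. Slicing it vertically gives

$$
\ell\gamma(r)=\int_0^{s^*}\big(r-\gamma'(\sigma)\big)\,\mathrm d\sigma . \tag{12}
$$

Collecting terms in (11), we have $l=-2\beta a+\beta\lambda\,\ell\gamma(r)-\beta^2\mu$, while $\dot h=a+pd+qv$. Put $s=|d|/\lambda$. Then, almost everywhere along any play,

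$$
\begin{aligned}
\dot W&=\beta\lambda\big[\gamma(s)+\ell\gamma(r)\big]+2\beta pd-\big(v^{\mathsf T}R_2v-2\beta qv+\beta^2\mu\big)\\[1mm]
&=\beta\lambda\int_{s^*}^{s}\big(\gamma'(\sigma)-r\big)\,\mathrm d\sigma+2\beta\big(|p||d|+pd\big)-(v-v^*)^{\mathsf T}R_2(v-v^*).
\end{aligned} \tag{13}
$$

The second line uses (12), together with $\gamma(s)=rs+\int_0^s(\gamma'(\sigma)-r)\,\mathrm d\sigma$ and $\lambda rs=2|p||d|$.

In that line, the first term is nonnegative because $\gamma'-r$ is increasing and vanishes at $s^*$. The second is nonnegative by the Cauchy–Schwarz inequality. Both vanish at $d=d^*$. The third term is nonpositive and vanishes at $v=v^*$.

Thus $W$ is nondecreasing whenever $v=v^*$ and nonincreasing whenever $d=d^*$. In both cases its limit exists in $[-\infty,\infty]$. Since $W(0)=2\beta h(x_0)$,

$$
J(v)\le2\beta h(x_0)\le J(v^*)\qquad\text{for all }v\in\mathcal U . \tag{14}
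$$

Taking $v=v^*$ gives the value. $\square$

**Remark 1.** Condition (10) and the restrictions $\beta\ge2$, $\lambda\le2$ enter only in the first sentence of the proof. They make the cost meaningful, whereas (13) holds for all $\beta,\lambda>0$. Since (13) involves only the current values of the inputs, it applies equally to open-loop and history-dependent strategies. It also shows that $(v^*,d^*)$ is a saddle point of $W(t)$ for each finite $t$.

**Remark 2.** Along any play with $v=v^*$, the inequalities $W(t)\ge W(0)$ and $l\le2\beta\alpha(h)$ give

$$
h(x(t))+\int_0^t\alpha(h(x))\,\mathrm d\tau\ \ge\ h(x_0)-\frac{\lambda}{2}\int_0^t\gamma\Big(\frac{|d|}{\lambda}\Big)\,\mathrm d\tau \tag{15}
$$

for all $t\ge0$. This is a finite-horizon form of the integral disturbance-to-state safety estimate in [6, Remark 4].

**Remark 3.** A safe trajectory can escape in finite time [6, Example 2]. To allow for this, let plays be maximal solutions and take the limit in (7) at the end of the interval of existence. The proof is unchanged.

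With this reading, Assumption 1 holds automatically if $h$ is $C^1$, $u_0$ and $R_2$ are continuous, and $\mathcal U,\mathcal D$ consist of all continuous functions of $(x,t)$. Indeed, $v^*$ is continuous, and so is $d^*$, because $|d^*|=\lambda(\gamma')^{-1}(2|p|)\to0$ as $p\to0$. Peano's existence theorem then supplies the plays.

## IV. Can the Infimum Be Taken Term by Term?

The last equality of [6, eq. (47)] applies the infimum over $d$ to the disturbance terms alone. It leaves the integral of $(v-v^*)^{\mathsf T}R_2(v-v^*)$ outside, and [9, eq. (34)] does likewise. However, the disturbance can increase that integral by steering the state to where $v$ is far from $v^*$.

**Example 1.** The system (1), (2) is an instance of Theorem 1 with $\gamma(s)=s^2$, $R_2=1/k$, $\alpha(h)=h$, and $\beta=\lambda=2$. Condition (10) reads $\max\{0,x\}\ge x$.

Take $x_0=0$ and the constant control $v=-2$. Against $d^*=2$, the state stays at zero and both terms of (3) vanish. Minimizing the disturbance term alone would therefore assign this control the optimal value, zero.

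Against $d=3-x$, however, the state is $x(t)=1-\mathrm e^{-t}$, and

$$
\dot W=\mathrm e^{-2t}-\frac{4x^2}{1+x}\ \longrightarrow\ -2 .
$$

Hence $J(v)=-\infty$. $\square$

So $d^*$ need not be the best reply to a nonoptimal filter. The theorem requires only that $d^*$ hold every filter to a payoff of at most $2\beta h(x_0)$, which is the left inequality in (14).

## V. Conclusions

Under the well-posedness presupposed in its original statement, the inverse optimality theorem for safety filters with deterministic disturbances follows from the signs of the three terms in (13). These terms measure the departures from optimal play in the disturbance's magnitude, in the disturbance's direction, and in the control. Working with the derivative of the payoff removes the imported lemmas and the manipulation of the infinite-horizon functional, and it establishes the existence of the limits that the proof needs.
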